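# On limit laws for the two-sample problem over thin spectral shells of multidimensional tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The needlet two-sample statistic for Poisson processes on the $q$-dimensional torus is known to be asymptotically Gaussian when the expected sample size $R$ is large compared with $B^{jq/2}$. The quantity $B^j$ measures both the radius and the width of the band of frequencies in use. It is shown here that only the width matters. Over a narrow spectral shell of width $W\ge1$, the statistic is asymptotically Gaussian if and only if $W^q/R^2\to0$, however fast the radius grows. Beyond this threshold the limit is an explicit infinitely divisible law, and then a stable law of index $2q/(q+1)$. For $q\ge11$, the criterion extends to arbitrarily thin shells, down to a single eigenspace. This rests on a loss-free $L^p$ bound for exponential sums over thin shells, proved by counting Lagrangian lattices.

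*Mathematics Subject Classification:* 60F05, 60G55, 62G10, 42B05, 11F27.

*Keywords:* two-sample problem; Poisson $U$-statistics; needlets; stable laws; theta functions.

## 1. Introduction

This paper studies how many observations are needed before a two-sample statistic built on a band of high frequencies becomes Gaussian. Let $q\ge2$, $\mathbb T^q=\mathbb R^q/\mathbb Z^q$ and $e(s)=e^{2\pi is}$. Under the null hypothesis, one observes independent Poisson processes $N_1,N_2$ on $\mathbb T^q$ with common intensity $Rf(x)\,dx$. Here $R\ge1$ and $f$ is a fixed bounded probability density. Give the points of $N_1$ the sign $+1$ and those of $N_2$ the sign $-1$. For a bounded, real, even kernel $K$, set
$$U[K]=\sum_{(x,\epsilon)\ne(y,\epsilon')}\epsilon\epsilon'K(x-y),$$
where the sum runs over ordered pairs of distinct observations.

The needlet statistic of Bourguin and Durastanti [BD] is, up to normalization, $U[K]$ with $K(x)=\sum_nb^2(|n|/B^j)e(n\cdot x)$. For a class of bounded product densities, they obtain a central limit theorem when $j\to\infty$ and $B^{jq}/R^2\to0$. Their frequencies fill a shell whose radius and width are both of order $B^j$. It is therefore natural to ask which of the two causes the restriction. Can arbitrarily high frequencies be examined with a slowly growing sample, provided that the band is thin?

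To separate the two parameters, let $\lambda\ge2$ and $0\le W\le\lambda$, and consider a nonempty *shell* and its kernel,
$$\Lambda=\{n\in\mathbb Z^q:\ \big||n|-\lambda\big|\le W/2\},\qquad K_\Lambda(x)=\sum_{n\in\Lambda}e(n\cdot x).$$
The associated statistic is
$$U_\Lambda=U[K_\Lambda]=\sum_{n\in\Lambda}\left(\Big|\int e(n\cdot x)\,(N_1-N_2)(dx)\Big|^2-(N_1+N_2)(\mathbb T^q)\right).$$
The case $W=0$ is that of a single eigenspace of the Laplacian. Every needlet statistic is a nonnegative combination of these.

### 1.1. An overview of the literature

Quantitative central limit theorems for needlet $U$-statistics appear in [BD, BD2, BDMP]. Poisson needlets of shrinking bandwidth are studied on the sphere in [CD]. The general bounds of [PSTU, DP] control the distance to the Gaussian law by fourth moments. Applied directly, they cannot answer the question above, because the normalized fourth moment may diverge (Remark 1.5).

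Removing large kernel values by truncation is classical for quadratic forms [dJ]. It reduces Gaussian convergence for thin shells to the uniform integrability of $K_\Lambda^2/|\Lambda|$. For a single eigenspace in dimension two, this follows from Zygmund's $L^4$ inequality [Zy]. In higher dimensions, the decoupling theorem of Bourgain and Demeter [BoDe] gives, again for a single eigenspace,
$$\|K_\Lambda\|_p\le C_\varepsilon\lambda^\varepsilon|\Lambda|^{1/2},\qquad p=\frac{2(q+1)}{q-1}.\tag{1.1}$$
Their theorem allows arbitrary coefficients, but the loss $\lambda^\varepsilon$ ties the sample size to the frequency. Thin annuli in the plane are studied in [DG]. To my knowledge, no loss-free bound with $p>2$ was available for all eigenspace kernels in any dimension $q\ge3$.

The non-Gaussian limits below come from the closest pairs of observations, as in [SB] and, for stable laws, [DDMS]. The bound for a theta sum in terms of a lattice (Lemma 4.5) follows the method of Götze [Gö]; see also [MW]. The main new step is to integrate this bound over four independent time parameters without loss (Lemma 4.6 and Proposition 4.7).

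### 1.2. Main results

Two sets of assumptions will be used.

**Condition 1.1.** $W\ge1$.

**Condition 1.2.** Either $W\le1$ and $q\ge11$, or $W=0$ and $q\ge9$.

For $q\ge11$, every shell satisfies one of them. Write $\widetilde U_\Lambda=U_\Lambda/\sqrt{\operatorname{Var}U_\Lambda}$, let $Z$ be standard Gaussian, and let $d_{\mathrm{Wass}}$ be the $1$-Wasserstein distance.

**Theorem 1.3.** *Assume Condition 1.1 or Condition 1.2.*

*(i) There are $\delta=\delta(q)>0$ and $C=C(q,\|f\|_\infty)$ such that*
$$d_{\mathrm{Wass}}(\widetilde U_\Lambda,Z)\le C\left(\frac{(1+W)^q}{R^2}\right)^{\delta}+C\lambda^{-\delta}.$$

*(ii) Suppose that $R\to\infty$, $W=o(\lambda)$ and $WR^{-2/q}\to s\in(0,\infty]$. Then*
$$\lambda^{-(q-1)/2}R^{-(q+1)/q}\,U_\Lambda\xrightarrow{\ \mathcal L\ }X_s.$$
*For $s<\infty$, with $J_0$ the Bessel function,*
$$\log\mathbb Ee^{i\zeta X_s}=-2\|f\|_2^2\int_{\mathbb R^q}\left[1-J_0\!\left(\frac{4\zeta\sin(\pi s|y|)}{\pi|y|^{(q+1)/2}}\right)\right]dy.$$
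*For $s=\infty$, one has $\log\mathbb Ee^{i\zeta X_\infty}=-c_q\|f\|_2^2|\zeta|^{2q/(q+1)}$ with $c_q>0$.*

*(iii) If $R,\lambda\to\infty$ and $W=o(\lambda)$, then $\widetilde U_\Lambda\to Z$ in law if and only if $W^q/R^2\to0$.*

For thin shells, the theorem depends on the following deterministic estimate.

**Theorem 1.4.** *Under Condition 1.2, there are $p>2$ and $C$, depending only on $q$, such that*
$$\Big\|\sum_{n\in\Lambda}e(n\cdot x)\Big\|_{L^p(\mathbb T^q)}\le C|\Lambda|^{1/2}.$$

By Hölder's inequality, it follows that $\|K_\Lambda\|_1\asymp|\Lambda|^{1/2}$. This determines the order of the $L^\infty$ operator norm of every eigenspace projection for $q\ge9$.

**Remark 1.5.** Take $f=1$. Conditioning on the unsigned points and using Jensen's inequality gives $\mathbb EU_\Lambda^4\gtrsim R^2\|K_\Lambda\|_4^4$. Since $K_\Lambda(x)\ge|\Lambda|/2$ for $|x|\le c/\lambda$,
$$\mathbb E\widetilde U_\Lambda^4\gtrsim|\Lambda|^2\lambda^{-q}R^{-2}.$$
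For an eigenspace with $q\ge9$, any fourth moment bound therefore requires $R\gtrsim\lambda^{(q-4)/2}$. Theorem 1.3 applies even when $R=\log\log\lambda$.

**Remark 1.6.** Part (i) also covers smooth needlets of shrinking bandwidth. It holds for $\sum_nb^2(|n|)e(n\cdot x)$ whenever $0\le b\le1$ is unimodal, vanishes outside $[\lambda-W/2,\lambda+W/2]$, and satisfies $\sum_nb^4(|n|)\ge c|\Lambda|$. The constant then also depends on $c$.

**Remark 1.7.** The exponents $\delta$ and $p$ are not optimized. Shells with $W\to0$ in dimensions $q\le10$ are not settled here, apart from eigenspaces for $q=9,10$. For the remaining eigenspaces with $|\Lambda|\to\infty$, Lemma 4.1 gives Gaussian convergence when $q=2$ and $R\to\infty$, by [Zy]. It does so when $3\le q\le8$ and $R\ge\lambda^\varepsilon$, by (1.1).

### 1.3. Plan of the paper

Section 2 lists the classical facts that are used. Section 3 proves the two theorems, and Section 4 supplies the auxiliary estimates.

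## 2. Background and notation

Constants in $\lesssim$ and $\asymp$ depend only on $q$ and, in probabilistic statements, on $\|f\|_\infty$.

### 2.1. Stein–Malliavin bounds for double Poisson integrals

The signed sample is a Poisson process on $\mathbb T^q\times\{\pm1\}$. Denote its control measure by $\mu$. The function $\epsilon\epsilon'K(x-y)$ integrates to zero in each variable, so $U[K]$ is its double Wiener–Itô integral. Hence $U[K]$ is centered, and
$$\operatorname{Var}U[K]=8R^2\iint K(x-y)^2f(x)f(y)\,dx\,dy\lesssim R^2\|K\|_2^2.\tag{2.1}$$
If $K$ is a trigonometric polynomial with nonnegative coefficients, then also
$$\operatorname{Var}U[K]=8R^2\sum_{n,n'}\widehat K(n)\widehat K(n')|\widehat f(n-n')|^2\ge8R^2\|K\|_2^2.\tag{2.2}$$

For a bounded symmetric $h$ with $2\|h\|_{L^2(\mu^2)}^2=1$, [PSTU, Theorem 4.2 and Example 4.4] gives
$$d_{\mathrm{Wass}}(I_2(h),Z)\lesssim\|h\star_1^1h\|_{L^2(\mu^2)}+\|h\star_2^1h\|_{L^2(\mu)}+\|h\|_{L^4(\mu^2)}^2.\tag{2.3}$$
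Here $h\star_1^1h(a,b)=\int h(a,c)h(b,c)\,\mu(dc)$ and $h\star_2^1h(a)=\int h(a,c)^2\,\mu(dc)$.

### 2.2. Harmonic analysis on multidimensional tori

The following three facts are classical; see [Kr, IK].

* The ball of radius $\rho\ge1$ contains $\operatorname{vol}(B_1)\rho^q+O(\rho^{q-4/3})$ lattice points.
* For $q\ge5$ and $m\ge1$, the number $r_q(m)$ of solutions of $|n|^2=m$ satisfies $r_q(m)\asymp m^{q/2-1}$.
* (Van der Corput.) If $\phi$ is real and $|\phi''|\asymp\nu$ on an interval of length at most $N$, where $N\ge1$, then the sum of $e(\phi(l))$ over its integers is $O(N\nu^{1/2}+\nu^{-1/2})$.

Let $\mathcal K$ be the Fourier transform of the indicator of the Euclidean shell $\{\xi\in\mathbb R^q:||\xi|-\lambda|\le W/2\}$. Then
$$\mathcal K(x)=\Big[\rho^{q/2}|x|^{-q/2}J_{q/2}(2\pi\rho|x|)\Big]_{\rho=\lambda-W/2}^{\rho=\lambda+W/2}.\tag{2.4}$$
The $\rho$-derivative of the bracket is $2\pi\rho^{q/2}|x|^{1-q/2}J_{q/2-1}(2\pi\rho|x|)$. Since $|J_\nu(s)|\lesssim s^{-1/2}$, it follows that
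$$|\mathcal K(x)|\lesssim\lambda^{(q-1)/2}|x|^{-(q+1)/2}\min(1,W|x|).\tag{2.5}$$

For real $t$, write $z=t+i\lambda^{-2}$. The normalized theta function and its Poisson summation formula are
$$\theta_t(x)=\lambda^{-1/2}\sum_{n\in\mathbb Z}e^{\pi izn^2}e(nx)=(-i\lambda z)^{-1/2}\sum_{v\in\mathbb Z}e^{-\pi i(x+v)^2/z}.\tag{2.6}$$
Put $\Theta_t(x)=\prod_{l=1}^q\theta_t(x_l)$. Note that $\Theta_{-t}=\overline{\Theta_t}$.

### 2.3. Symplectic lattices

On the upper half-plane, define
$$\operatorname{ht}(z)=\max_{(h,k)\in\mathbb Z^2\setminus\{0\}}\frac{\operatorname{Im}z}{|hz+k|^2}.$$
This function is invariant under $SL_2(\mathbb Z)$ and under $z\mapsto-\bar z$. It is at least $\max(\operatorname{Im}z,\sqrt3/2)$, and equals $\operatorname{Im}z$ when $\operatorname{Im}z\ge1$. It changes by a bounded factor over bounded hyperbolic distances.

Let $\omega((h,k),(h',k'))=hk'-kh'$ on $\mathbb R^2$. The same letter denotes the sum of four such forms on $\mathbb R^8=(\mathbb R^2)^4$. A sublattice of $\mathbb Z^8$ is *primitive* if it contains every integer point of its real span, and *isotropic* if $\omega$ vanishes on it. A *Lagrangian lattice* is a primitive isotropic sublattice of rank four. Its Euclidean covolume is denoted by $H$.

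A basis of a Lagrangian lattice forms a coprime symmetric pair $(C,D)$ of $4\times4$ matrices, and $H=|\det(iC+D)|$. Braun's theorem [Br] states that the Siegel Eisenstein series of degree $n$ converges absolutely for exponents greater than $n+1$. Thus
$$\sum_{\Delta\text{ Lagrangian}}H(\Delta)^{-s}<\infty\qquad(s>5).\tag{2.7}$$

For $\mathbf t\in\mathbb R^4$, put $z_j=t_j+i\lambda^{-2}$ and identify $\mathbb R^8$ with $\mathbb C^4$ by
$$(h_j,k_j)_{j\le4}\longmapsto\big(\lambda(h_jz_j+k_j)\big)_{j\le4}.$$
Denote the resulting norm and covolume by $\|\cdot\|_{\mathbf t}$ and $H_{\mathbf t}$. The imaginary part of the Hermitian product is $\omega$. This has three consequences.

* One has $|\omega(\mathbf v,\mathbf v')|\le\|\mathbf v\|_{\mathbf t}\|\mathbf v'\|_{\mathbf t}$.
* The covolume of a Lagrangian lattice is the modulus of the complex determinant of a basis.
* The lattice $\mathbb Z^8$ has covolume one, and multiplication by $i$ carries it onto its dual. Hence a primitive sublattice $\Gamma$ and its $\omega$-orthogonal $\Gamma^\omega\subset\mathbb Z^8$ have equal covolume.

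Finally, suppose that a lattice of rank $r\le8$ has $r$ independent vectors of norm at most $X$. Its covering radius is then $O(X)$, so
$$\#\{\text{lattice points of norm}\le X\}\lesssim X^r/\text{covolume}.\tag{2.8}$$

## 3. Proofs of the main results

### Proof of Theorem 1.3

*(i)* The distance is at most $2$, so one may assume that $\lambda$ is large and $(1+W)^q\le R^2$. Put $\kappa=K_\Lambda/|\Lambda|^{1/2}$ and $\varphi(s)=\min(s^2,s^4/R^2)$. By Lemma 4.1,
$$d_{\mathrm{Wass}}(\widetilde U_\Lambda,Z)\lesssim|\Lambda|^{-1/2}+R^{-1/2}+\Big(\int\varphi(\kappa)\Big)^{1/2}.$$
Note that $\varphi(a+b)\le16(\varphi(a)+\varphi(b))$, and that $\varphi(s)\le R^{2-p}|s|^p$ for $2\le p\le4$.

Under Condition 1.2, one has $|\Lambda|\gtrsim\lambda^{q-2}$. Theorem 1.4 gives $\int\varphi(\kappa)\lesssim R^{2-p}$, which proves the claim.

Under Condition 1.1, one has $|\Lambda|\gtrsim\lambda^{q-1}W$. Fix $2<p<2q/(q-1)$. Lemma 4.2 gives
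$$\int\varphi(\kappa)\lesssim R^{2-p}\big(W^{q(p-2)/2}+T^{p(q-1)/2}\big)+T^{-1}.$$
It suffices to take $T=\min(\lambda^{1/4},R^{(p-2)/(pq)})$.

The kernel of Remark 1.6 is the average over $s\in[0,1]$ of the kernels of the subshells $\{n:b^2(|n|)>s\}$. By Minkowski's inequality it inherits the bounds of Theorem 1.4 and Lemma 4.2, so the same proof applies.

*(ii)* Put $r=R^{-2/q}$ and $a_R=\lambda^{(q-1)/2}R^{(q+1)/q}$. For fixed $A$, let $\mathcal K_A=\mathcal K\mathbf 1_{\{|x|\le Ar\}}$, viewed as a function on the torus. By (2.1), (2.5) and Lemma 4.2 with $T=1$,
$$a_R^{-2}\operatorname{Var}\big(U_\Lambda-U[\mathcal K_A]\big)\lesssim r+A^{-1}.\tag{3.1}$$

Let $\Pi=N_1+N_2$, and call two points *close* if their distance is at most $Ar$. Let $\mathcal D$ be the event that the close pairs of $\Pi$ are disjoint. Then $\mathbb P(\mathcal D^c)=O_A(R^3r^{2q})=O_A(R^{-1})$. Set
$$\psi=1-\cos(2\zeta\mathcal K_A/a_R),\qquad Q=\sum_{\mathfrak m}\prod_{\{x,y\}\in\mathfrak m}\big(-\psi(x-y)\big),$$
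where $\mathfrak m$ runs over all families of disjoint close pairs, including the empty one. On $\mathcal D$, the sign products of the close pairs are independent given $\Pi$. Hence $Q=\mathbb E[e^{i\zeta U[\mathcal K_A]/a_R}\mid\Pi]$ there. The multivariate Mecke formula [LP] gives
$$\mathbb EQ=e^{-I},\qquad I=2R^2\iint\psi(x-y)f(x)f(y)\,dx\,dy=O_A(1).$$

The same formula bounds $\mathbb E|Q|\mathbf 1_{\mathcal D^c}$ by a series indexed by $l=|\mathfrak m|$, whose $l$-th term is at most $I^l/l!$. Each term tends to zero. Indeed, after $l$ close pairs are added to $\Pi$, disjointness can fail in only three ways:

* it already fails for $\Pi$, which has probability $O_A(1/R)$;
* a point of $\Pi$ is close to an added point, which has probability $O_A(l/R)$;
* points of two different added pairs are close, which contributes $O_{A,l}(r^q)$ to the integral.

By dominated convergence, $\mathbb Ee^{i\zeta U[\mathcal K_A]/a_R}=e^{-I}+o(1)$.

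The autocorrelation of $f$ is continuous and equals $\|f\|_2^2$ at zero. Therefore
$$I=2\|f\|_2^2\int_{|y|\le A}\psi(ry)\,dy+o(1).$$
The hypotheses give $\lambda r\to\infty$. Insert $J_\nu(s)=\sqrt{2/(\pi s)}\cos(s-\nu\pi/2-\pi/4)+O(s^{-3/2})$ into (2.4). For $y\ne0$, this yields
$$\frac{2\mathcal K(ry)}{a_R}=-\frac{4\sin(\pi Wr|y|)}{\pi|y|^{(q+1)/2}}\sin\Big(2\pi\lambda r|y|-\frac{(q+1)\pi}4\Big)+o(1).$$

Let $y$ be uniform on $\{|y|\le A\}$. By the Riemann–Lebesgue lemma, the angle $2\pi\lambda r|y|$ becomes uniform modulo $2\pi$ and independent of $y$. Averaging $\cos(a\sin\alpha)$ over a uniform angle $\alpha$ gives $J_0(a)$. Letting $A\to\infty$ and using (3.1) proves the case $s<\infty$.

If $s=\infty$, every nonzero integer combination of $Wr$ and $2\lambda r$ diverges, since $W=o(\lambda)$. The two angles then become independent uniform angles $\alpha,\alpha'$, independent of $y$. The limiting exponent is
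$$-2\|f\|_2^2\int_{\mathbb R^q}\mathbb E\Big[1-\cos\frac{4\zeta\sin\alpha\sin\alpha'}{\pi|y|^{(q+1)/2}}\Big]dy.$$
The integral is finite, and by scaling it is a positive multiple of $|\zeta|^{2q/(q+1)}$.

*(iii)* Sufficiency follows from (i). If $W^q/R^2\not\to0$, then (ii) applies along a subsequence. Each $X_s$ has a nonzero Lévy measure, so it is nondegenerate and non-Gaussian. The convergence of types theorem excludes a standard Gaussian limit. ∎

### Proof of Theorem 1.4

One may assume that $\lambda$ is large. Write $\Lambda=\{n:m_0\le|n|^2<m_0+M\}$, with integers $m_0\asymp\lambda^2$ and $1\le M\lesssim\lambda$. Then $|\Lambda|\asymp M\lambda^{q-2}$. For measurable $E\subset[-1,1]$, define
$$g(t)=\frac12\sum_{m=m_0}^{m_0+M-1}e^{-\pi izm},\qquad F_E=\lambda\int_Eg(t)\Theta_t\,dt.$$
One has $|g(t)|\lesssim\min(M,|t|^{-1})$, $F_{-E}=\overline{F_E}$ and $K_\Lambda=\lambda^{q/2-1}F_{[-1,1]}$. It is therefore enough to show that $\|F_{[0,1]}\|_p\lesssim\sqrt M$.

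Since $r_q(m)e^{-2\pi m/\lambda^2}\lesssim\lambda^{q-2}$, Parseval's identity in $x$ and Bessel's inequality in $t$ give
$$\|F_E\|_2^2\lesssim\int_E|g|^2.\tag{3.2}$$

Let $\tau$ run over the powers of two in $[2\lambda^{-2},1/2]$, and let $Y$ run over $1,2,4,\dots$ Put
$$T=\lambda\tau,\qquad G=\min(M,1/\tau),$$
$$E=E(\tau,Y)=\{t\in[\tau,2\tau):\ Y/2\le\operatorname{ht}(-1/t+iT^{-2})<Y\}.\tag{3.3}$$
The height condition is $1$-periodic in $1/t$. If $E$ is nonempty, then $T\ge Y^{-1/2}$. If $T<1$, only one value of $Y$ occurs, and $Y\asymp T^{-2}$.

If $T\ge1$, then
$$|E|\lesssim\tau/Y.\tag{3.4}$$
Indeed, for $Y\ge4$ and $t\in E$, there is an integer $1\le h\lesssim T/\sqrt Y$ such that $h/t$ is within $O(1/(T\sqrt Y))$ of an integer. This confines $1/t$ to a set of measure $O(1/Y)$ in each of $O(1/\tau)$ periods, and $|dt|\asymp\tau^2|d(1/t)|$.

Define $p$ by $1/p=(1-\vartheta)/2+\vartheta/4$, where $\vartheta>0$ is small in terms of $q$. The sets (3.3) partition $[0,1)$, apart from an initial interval $E_0$ of length $O(\lambda^{-2})$. For that interval,
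$$\|F_{E_0}\|_2\lesssim\sqrt{M/\lambda},\qquad\|F_{E_0}\|_\infty\lesssim\sqrt M\lambda^{q/2}.$$
Hence $\|F_{E_0}\|_p\lesssim\sqrt M$.

Suppose that $q\ge11$. Proposition 4.7 gives $\|F_E\|_4\lesssim Y^CG\sqrt\tau$. Interpolating with (3.2) and (3.4) yields
$$\|F_E\|_p\lesssim\begin{cases}Y^{C\vartheta-(1-\vartheta)/2}\,G\sqrt\tau,&T\ge1,\\ \sqrt M\,T^{1/2-2C\vartheta},&T<1.\end{cases}$$
Since $\sum_\tau G\sqrt\tau\lesssim\sqrt M$, these bounds sum to $O(\sqrt M)$ for small $\vartheta$.

Finally, suppose that $q\ge9$ and $M=1$. Proposition 4.7 now gives $\|F_E\|_p\lesssim Y^{C\vartheta}|E|^{(1-\vartheta)/2}$. For $T\ge1$, this is summable by (3.4). For $T<1$, it is summable because $|E|\le\tau$ and $Y\lesssim1/\tau$. ∎

## 4. Auxiliary results

The first lemma is a truncated form of the Stein–Malliavin bound.

**Lemma 4.1.** *Let $\kappa$ be an even trigonometric polynomial with nonnegative coefficients and $\|\kappa\|_2=1$. Put $\eta^2=\int\min(\kappa^2,\kappa^4/R^2)$. Then*
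$$d_{\mathrm{Wass}}\Big(\frac{U[\kappa]}{\sqrt{\operatorname{Var}U[\kappa]}},Z\Big)\lesssim\max_n\widehat\kappa(n)+R^{-1/2}+\eta.$$

*Proof.* One may assume that $\eta$ is small. Let $\kappa'=\kappa\mathbf 1_{\{|\kappa|\le R\}}$. Then $\|\kappa-\kappa'\|_2\le\eta$ and $\|\kappa'\|_4^4\le R^2\eta^2$. By (2.1) and (2.2), the standard deviation $\sigma'$ of $U[\kappa']$ is of order $R$, and the two standardized statistics differ by $O(\eta)$ in $L^2$.

Apply (2.3) to $h=\epsilon\epsilon'\kappa'(x-y)/\sigma'$. Its last term is $O(\eta)$. Since $h\star_2^1h\lesssim1/R$ pointwise, its middle term is $O(R^{-1/2})$. Its first term is at most $\|h\|_{L^2(\mu^2)}$ times the norm of the integral operator with kernel $h$. That norm is at most
$$\frac{2R\|f\|_\infty}{\sigma'}\sup_n|\widehat{\kappa'}(n)|\lesssim\max_n\widehat\kappa(n)+\eta.\qquad∎$$

Fix a smooth radial function $0\le\chi\le1$, equal to $1$ on $|x|\le1/8$ and supported in $|x|\le1/4$.

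**Lemma 4.2.** *Fix $2<p<2q/(q-1)$. For $1\le T\le\lambda^{1/3}$, let $K^T(x)=\sum_{v\in\mathbb Z^q}\chi((x+v)/T)\mathcal K(x+v)$. Then*
$$\|K_\Lambda-K^T\|_2^2\lesssim\frac{\lambda^{q-1}}T,\qquad\|K^T\|_p\lesssim\lambda^{(q-1)/2}\big(W^{(q+1)/2-q/p}+T^{(q-1)/2}\big).$$

*Proof.* The Fourier coefficients of $K^T$ are obtained by convolving the indicator of the Euclidean shell with $T^q\widehat\chi(T\cdot)$, which has integral one. The coefficient at $n$ therefore differs from $\mathbf 1_\Lambda(n)$ by $O((1+Td_n)^{-q})$, where $d_n$ is the distance from $n$ to the boundary of the shell. By the lattice point estimate, $\#\{n:d_n\le2^l/T\}\lesssim2^{lq}\lambda^{q-1}/T$ for $l\ge0$. Summing over $l$ gives the first bound.

For the second, use (2.5) on $[-1/2,1/2]^q$. The term $v=0$ gives the power of $W$ by scaling, the range of $p$ ensuring integrability. The other terms sum pointwise to $O((\lambda T)^{(q-1)/2})$. ∎

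The rest of this section concerns a fixed nonempty set $E=E(\tau,Y)$, with the notation of the proof of Theorem 1.4 and with $q\ge9$. Write $A\lessapprox B$ for $A\le CY^CB$, where $C=C(q)$. Write $A\approx B$ when this holds in both directions. In particular,
$$1\lessapprox T\le\lambda.$$

By (2.6), $F_E$ is the periodization of
$$\Phi_E(x)=\lambda^{1-q/2}\int_Eg(t)(-iz)^{-q/2}e^{-\pi i|x|^2/z}\,dt,\qquad x\in\mathbb R^q.$$
Let $\mathbf E=E\times E\times(-E)\times(-E)$. For $\mathbf t\in\mathbf E$, put
$$S(\mathbf t)=\int_0^1\prod_{j=1}^4\theta_{t_j}(x)\,dx,\qquad w_j=-1/z_j.$$
Unfolding (2.6) gives $S=\sum_{v\in\mathbb Z^3\times\{0\}}S_v$, where
$$S_v=\prod_{j=1}^4(-i\lambda z_j)^{-1/2}\int_{\mathbb R}\exp\Big(\pi i\sum_jw_j(x+v_j)^2\Big)dx.$$
Expanding fourth powers shows that
$$\|F_E\|_{L^4(\mathbb T^q)}^4=\lambda^4\int_{\mathbf E}S^q\prod_jg(t_j)\,d\mathbf t,\qquad\|\Phi_E\|_{L^4(\mathbb R^q)}^4=\lambda^4\int_{\mathbf E}S_0^q\prod_jg(t_j)\,d\mathbf t.\tag{4.1}$$
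Only the second integral requires the oscillation of $g$.

**Lemma 4.3.** *One has $\|\Phi_E\|_4^4\lessapprox G^4\tau^2$.*

*Proof.* On $[\tau,2\tau]$, the function $g$ is a sum of at most two terms $e^{-\pi imt}g_1(t)$, where $m\asymp\lambda^2$ and $g_1$ has supremum and total variation $O(G)$. For $\tau\le1/M$, this follows by factoring out $e^{-\pi im_0t}$. For $\tau>1/M$, it follows by summing the geometric series. Moreover,
$$e^{-\pi i|x|^2/z}=e^{-\pi i|x|^2/t}\exp\Big(-\frac{\pi|x|^2}{\lambda^2zt}\Big).$$
Since $\operatorname{Re}(1/(zt))\asymp\tau^{-2}$, the last factor has supremum and total variation $O(e^{-c|x|^2/T^2})$.

After the substitution $\xi=1/t$, each term of $\Phi_E(x)$ takes the form
$$\lambda^{1-q/2}\int_{1/(2\tau)}^{1/\tau}\mathbf 1_P(\xi)A(\xi)e^{-\pi i(m/\xi+|x|^2\xi)}\,d\xi.$$
Here $P$ is $1$-periodic, and $A$ has supremum and total variation $O(G\tau^{2-q/2}e^{-c|x|^2/T^2})$.

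Write $\xi=l+\xi_0$ with $l\in\mathbb Z$, and fix $\xi_0\in[0,1)$. The factor $\mathbf 1_P$ is then constant. The second derivative of the phase has order $\lambda^2\tau^3$. By van der Corput's estimate, the partial sums of the exponential over $l$ are $O(\lambda^{-1}\tau^{-3/2}(1+T^2))$. Partial summation and integration over $\xi_0$ give
$$|\Phi_E(x)|\lesssim G\sqrt\tau\,T^{-q/2}(1+T^2)e^{-c|x|^2/T^2}.$$
Thus $\|\Phi_E\|_4^4\lesssim G^4\tau^2T^{-q}(1+T^2)^4\lessapprox G^4\tau^2$. ∎

**Lemma 4.4.** *One has $\lambda^4\int_{\mathbf E}|S-S_0|\,|S_0|^{q-1}\,d\mathbf t\lessapprox\tau^2$.*

*Proof.* Write $w_j=\xi_j+i\eta_j$ and $w=\sum_jw_j=\xi+i\eta$. Then
$$\eta_j\asymp T^{-2},\qquad|\xi_j|\asymp\tau^{-1},\qquad|d\xi_j/dt_j|\asymp\tau^{-2}.$$
With $\rho=1+T^2|\xi|$, one has $|w|\asymp\rho/T^2$ and $|S_0|\asymp T^{-1}\rho^{-1/2}$.

Put $\bar v=\sum_j\eta_jv_j/\eta$ and $\beta=\sum_j\xi_j(v_j-\bar v)$. Shifting $x$ by $\bar v$ and evaluating the Gaussian integral gives
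$$|S_v|=|S_0|\exp\Big(-\frac{\pi\eta\beta^2}{|w|^2}-\pi\sum_j\eta_j(v_j-\bar v)^2\Big).$$
Since $v_4=0$, one has $\sum_j(v_j-\bar v)^2\gtrsim|v|^2$. Also $|\sum_j\xi_jv_j|\le|\beta|+|w||v|$. Hence
$$|S_v|\le|S_0|\exp\Big(-\frac{c|v|^2}{T^2}-\frac{cT^2}{\rho^2}\Big(\sum_{j\le3}\xi_jv_j\Big)^2\Big).$$

Change to the variables $(\xi_1,\xi_2,\xi_3,\xi)$, with Jacobian of order $\tau^8$. For $v\ne0$, integrate first in some $\xi_j$ with $v_j\ne0$, which gives $O(\rho/T)$. The other two variables $\xi_l$ give $O(\tau^{-2})$. Finally, $\sum_{v\ne0}e^{-c|v|^2/T^2}\lesssim T^3$. The expression in the statement is therefore
$$\lesssim\lambda^4\tau^6T^{2-q}\int_{\mathbb R}\rho^{1-q/2}\,d\xi\lesssim\tau^2T^{4-q}\lessapprox\tau^2.\qquad∎$$

The next lemma attaches a Lagrangian lattice to each value of $S$. Let $\mathbf e=((0,1),\dots,(0,1))\in\mathbb Z^8$, and let
$$\Gamma_0=\Big\{(h_j,k_j)_j\in\mathbb Z^8:\ \sum_jh_j=0,\ k_1=k_2=k_3=k_4\Big\}.$$
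This is a Lagrangian lattice containing $\mathbf e$. The determinant formula of Subsection 2.3 gives
$$H_{\mathbf t}(\Gamma_0)=\lambda^4\Big|\prod_jz_j\Big|\,\Big|\sum_jz_j^{-1}\Big|=|S_0|^{-2}.\tag{4.2}$$

**Lemma 4.5.** *There is an absolute constant $C_0\ge1$ such that, for every $\mathbf t$, some Lagrangian lattice $\Gamma\ni\mathbf e$ satisfies*
$$|S(\mathbf t)|\le C_0H_{\mathbf t}(\Gamma)^{-1/2},\qquad H_{\mathbf t}(\Gamma)\lesssim\lambda.$$

*Proof.* Let $A_3=\{n\in\mathbb Z^4:\sum_jn_j=0\}$, so that $S=\lambda^{-2}\sum_{n\in A_3}\exp(\pi i\sum_jz_jn_j^2)$. Squaring gives
$$|S|^2=\lambda^{-4}\sum_{h\in A_3}e^{-\pi|h|^2/(2\lambda^2)}\sum_{y\in A_3+h/2}e\Big(\sum_jt_jh_jy_j\Big)e^{-2\pi|y|^2/\lambda^2}.$$
The dual of $A_3$ is the orthogonal projection of $\mathbb Z^4$ onto its span. Poisson summation in $y$ therefore yields
$$|S|^2\lesssim\lambda^{-1}\sum_{\mathbf v\in\mathcal L}e^{-\pi\|\mathbf v\|^2/2},\qquad\mathcal L=(\mathbb Z\mathbf e)^\omega/\mathbb Z\mathbf e,$$
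where $\mathcal L$ carries the quotient of $\|\cdot\|_{\mathbf t}$ by $\mathbb R\mathbf e$. A covering by balls of radius $1/4$ bounds the last sum by a constant times $\#\{\mathbf v\in\mathcal L:\|\mathbf v\|\le1/2\}$.

On two such short vectors, $\omega$ is an integer of modulus at most $1/4$, so it vanishes. The short vectors thus span a primitive isotropic sublattice $\mathcal L'$, of covolume at most one. (The zero lattice has covolume one.) Its preimage $\Gamma'\subset\mathbb Z^8$ is primitive and isotropic. Since $\|\mathbf e\|_{\mathbf t}=2\lambda$,
$$H_{\mathbf t}(\Gamma')=2\lambda\operatorname{covol}(\mathcal L')\le2\lambda.$$
By (2.8), $|S|^2\lesssim1/H_{\mathbf t}(\Gamma')$.

If $\Gamma'$ has rank less than four, then $(\Gamma')^\omega/\Gamma'$ has positive rank and covolume one. By Minkowski's theorem it has a primitive vector of norm $O(1)$. Adjoining a lift of this vector preserves primitivity and isotropy, and multiplies the covolume by $O(1)$. At most three such steps produce $\Gamma$. ∎

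The dependence of the norm on $\mathbf t$ is now removed by a change of basis. For $t\in E$,
$$|1/z-1/t|\asymp\operatorname{Im}(-1/z)\asymp T^{-2}.$$
Thus $-1/z$ is at bounded hyperbolic distance from $-1/t+iT^{-2}$, and $\operatorname{ht}(z)\lesssim Y$ for $t\in\pm E$. Under the norm $\|(h,k)\|_t=\lambda|hz+k|$, the lattice $\mathbb Z^2$ has covolume one and minimum $\operatorname{ht}(z)^{-1/2}$. Passing to a reduced basis gives $\gamma\in SL_2(\mathbb Z)$ with
$$\|v\|_t\approx|\gamma v|\qquad(v\in\mathbb R^2).\tag{4.3}$$

Call $\gamma$ a *label* of $t$, and let $\mathcal A$ be the set of labels of points of $\pm E$. Denote the first and second columns of a label by $a$ and $u$. They are primitive, with
$$\omega(a,u)=1,\qquad|a|\approx T,\qquad|u|\approx\lambda.$$
Three properties follow.

* Given $u$, the column $a$ is determined modulo $u$. Hence $u$ determines the label up to $\lessapprox1$ choices.
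* Given $a$, there are $\lessapprox\lambda/T$ choices of $u$. Hence $|\mathcal A|\lessapprox\lambda T$.
* If $t$ and $t'$ share a label, then (4.3) with $v=(1,-t)$ gives $|t-t'|\lessapprox\lambda^{-2}$.

A quadruple $\boldsymbol\gamma\in\mathcal A^4$ acts componentwise on $\mathbb Z^8$ and preserves $\omega$. Write $\mathbf u=\boldsymbol\gamma\mathbf e=(u_1,\dots,u_4)$.

**Lemma 4.6.** *Uniformly over Lagrangian lattices $\Delta$,*
$$\#\{\boldsymbol\gamma\in\mathcal A^4:\ \mathbf u\in\Delta,\ \boldsymbol\gamma\Gamma_0\ne\Delta\}\lessapprox(\lambda T)^2.$$

*Proof.* For $I\subset\{1,2,3,4\}$, let $\Delta_I$ consist of the vectors of $\Delta$ supported on the planes indexed by $I$. If $\Delta_I=0$, the components of $\mathbf u$ outside $I$ determine those in $I$.

*Case 1: $\Delta_{\{j,l\}}=0$ for some $j\ne l$.* Two components determine $\mathbf u$, so the count is $\lessapprox|\mathcal A|^2$.

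*Case 2: $\Delta_{\{j\}}\ne0$ for some $j$.* For each such $j$, isotropy puts the primitive vector $u_j$ on a fixed line through zero, so it has at most two values. If there are at least two such indices, the count is $\lessapprox|\mathcal A|^2$. If there is only one, then $u_j$ and two further components determine the last, with the same result.

*Case 3: all $\Delta_{\{j\}}$ vanish, and no $\Delta_{\{j,l\}}$ does.* Any three components of $\mathbf u$ determine the fourth. Choose nonzero vectors $\mathbf v^{jl}\in\Delta_{\{j,l\}}$. Both components of each are nonzero. Since $\omega(\mathbf v^{jl},\mathbf v^{jl'})=0$, their $j$-th components are multiples of one primitive vector $d_j\in\mathbb Z^2$.

Put $k_j=\omega(d_j,u_j)$. The relations $\omega(\mathbf v^{jl},\mathbf u)=0$ show that any one $k_j$ determines the others. If one vanishes, all do, and then $u_j=\pm d_j$ for every $j$. These $\lessapprox1$ solutions may be discarded. For the rest, $\mathbf v^{jl}$ is proportional to the vector with components $d_j/k_j$ and $-d_l/k_l$.

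Call $j$ *aligned* if $a_j=\pm d_j$. In that event, $k_j=\pm1$ and $d_j/k_j=a_j$. If all four indices were aligned, the vectors $\mathbf v^{jl}$ and $\mathbf u$ would span the same space as $\boldsymbol\gamma\Gamma_0$. This would give $\Delta=\boldsymbol\gamma\Gamma_0$, which is excluded.

For primitive $d$ and $k\ne0$, let $n(d,k)$ count the labels with $\omega(d,u)=k$ and $a\ne\pm d$. The claim is that
$$n(d,k)\lessapprox T+|k|\tau,\qquad n(d,k)\lessapprox\sqrt{\lambda T}.\tag{4.4}$$
The vectors $u$ lie on a line of direction $d$, so
$$n(d,k)\lessapprox1+\lambda/|d|.\tag{4.5}$$
This proves the first bound unless $|d|\le\frac12\min_{\mathcal A}|u|$. In that case, write $d=ka+ru$, where $r$ is a nonzero integer. Then $|r||u|/2\le|k||a|$, which leaves $\lessapprox|k|\tau$ values of $r$. Two labels with the same $(k,r)$ differ by an element of $SL_2(\mathbb Z)$ fixing $d$. Such an element has the form $v\mapsto v+m\,\omega(d,v)d$ with $m\in\mathbb Z$, and it moves $u$ by $mkd$. Each $r$ therefore gives $\lessapprox1+\lambda/|k|$ labels, and the first bound follows.

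If $n(d,k)>0$, then $|k|\lessapprox\lambda|d|$, so the first bound gives $n(d,k)\lessapprox T|d|$. Together with (4.5), this proves the second.

Suppose that two indices, say $3$ and $4$, are not aligned. There are $\lessapprox\lambda T$ choices of $\gamma_1$, and each fixes $k_3$ and $k_4$. By (4.4), there are $\lessapprox\lambda T$ choices of $(\gamma_3,\gamma_4)$. These determine $u_2$, which gives the required count.

It remains to treat the case where exactly one index, say $4$, is not aligned. Fix the sign of $k_1=\pm1$, and hence all the $k_j$. Each of $\gamma_1,\gamma_2$ has $\lessapprox1/\tau$ values. Two solutions differ by $\mathbf u'-\mathbf u=(s_jd_j)_j$, where the $s_j$ are integers and $|s_j|\lessapprox1/\tau$ for $j\le3$. Isotropy gives $\sum_js_jk_j=0$, so $|s_4|\lessapprox1/(|k_4|\tau)$. Combining this with (4.4), the number of values of $\gamma_4$ is
$$\lessapprox\min\Big(T+|k_4|\tau,\ 1+\frac1{|k_4|\tau}\Big)\lessapprox T.$$
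As $u_3$ is then determined, the count is $\lessapprox T/\tau^2=\lambda^2/T\lessapprox(\lambda T)^2$. ∎

These estimates combine to give the fourth moment bound used in Section 3.

**Proposition 4.7.** *If $q\ge11$, then $\|F_E\|_4\lessapprox G\sqrt\tau$. If $q\ge9$ and $M=1$, then $\|F_E\|_4\lessapprox1$.*

*Proof.* For $\mathbf t\in\mathbf E$, take $\Gamma$ from Lemma 4.5 and a quadruple $\boldsymbol\gamma$ of labels. Then $\Delta=\boldsymbol\gamma\Gamma$ is Lagrangian and contains $\mathbf u$. By (4.3), $H(\Delta)\approx H_{\mathbf t}(\Gamma)$. Consequently,
$$|S(\mathbf t)|^q\lessapprox H(\Delta)^{-q/2},\qquad H(\Delta)\lessapprox\lambda.$$
The points $\mathbf t$ with a given quadruple of labels lie in a box of volume $\lessapprox\lambda^{-8}$.

Let $q\ge11$, and put $\mathcal G=\{\mathbf t\in\mathbf E:|S|>C_0|S_0|\}$. On $\mathcal G$, (4.2) forces $\Gamma\ne\Gamma_0$. Lemma 4.6 and (2.7) give
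$$\lambda^4\int_{\mathcal G}|S|^q\,d\mathbf t\lessapprox\lambda^{-4}(\lambda T)^2\sum_\Delta H(\Delta)^{-q/2}\lesssim\tau^2.$$
On all of $\mathbf E$,
$$|S^q-S_0^q|\lesssim|S|^q\mathbf 1_{\mathcal G}+|S-S_0|\,|S_0|^{q-1}.$$
By (4.1) and Lemmas 4.3 and 4.4, it follows that $\|F_E\|_4^4\lessapprox G^4\tau^2$.

Now let $q\ge9$ and $M=1$. The successive minima of $\Delta\subset\mathbb Z^8$ are at least one, and their product is $O(H(\Delta))$. For the lattices that occur, each minimum is therefore $\lessapprox\lambda$. By (2.8), such a lattice contains $\lessapprox\lambda^4/H(\Delta)$ of the vectors $\mathbf u$. Since $|g|\lesssim1$, (4.1) gives
$$\|F_E\|_4^4\lesssim\lambda^4\int_{\mathbf E}|S|^q\,d\mathbf t\lessapprox\sum_\Delta H(\Delta)^{-q/2-1}.$$
This sum is finite by (2.7). ∎
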